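\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\KK}{\mathrm{K}}
\newcommand{\KA}{\mathrm{KM}}
\newcommand{\m}{\mathrm{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Limits of Algorithmic Statistics for Infinite Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Milovanov proposed to predict the continuation of a string $x$ by its best explanation, the computable measure $Q$ that minimizes $3\KK(Q)-\log Q(x)$. He asked whether the standard statistics of the finite theory have a counterpart for measures on the binary tree. We show that they do not, if error terms may not grow with the length of the data. For every computable $D(k)\ge k$, the smallest family of measures of complexity at most $k+t$ that matches, within $D(k)$ bits, the likelihood of every measure of complexity at most $k$ has $\Theta(1+2^{k-\KK(k)}/(t+1))$ members.

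Two other basic facts of the finite theory fail in the same sense. The best explanation can be both more complex and a worse fit than the true measure, by margins linear in the complexity of the latter. A random sequence can have no sufficient statistic: every two-part code for its long prefixes exceeds their a priori complexity by almost the whole complexity of the true measure. In both examples this happens with probability at least $1/2$.
\end{abstract}

\section{Introduction}

A measure $P$ on the binary tree gives, for each binary string $x$, the probability $P(x)$ that an infinite sequence begins with $x$. As in~\cite{mil}, a \emph{computable} measure has rational values, which an algorithm outputs exactly. Its complexity $\KK(P)$ is the least prefix complexity of a program for it. Let $\PP_k$ be the set of computable measures of complexity at most $k$. We identify a computable sequence with the measure concentrated on it. By $\m$ we denote the universal semi-measure on the tree, and $\KA(x)=-\log\m(x)$ is the a priori complexity. Logarithms are binary.

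Call $3\KK(Q)-\log Q(x)$ the \emph{score} of a computable measure $Q$ on $x$. A measure of minimal score is a \emph{best explanation} of $x$. Milovanov~\cite{mil} showed that predicting with best explanations gives a finite sum of squared errors along every sequence that is Martin-L\"of random for a computable measure $P$. His bound is exponential in $\KK(P)$. It comes from the inequality
\begin{equation}\label{eq:mil}
\KK(Q)\le \tfrac32\KK(P)+\tfrac12\bigl(-\log P(x)-\KA(x)\bigr)+O(1),
\end{equation}
which holds for every best explanation $Q$ of $x$. For enumerable classes of measures closed under mixtures he gave polynomial bounds, by merging many explanations into one. He then asked whether the \emph{standard statistics} of algorithmic statistics exist for the class of all computable measures on the tree.

Let us recall three facts about the finite theory~\cite{gtv,vv,vs}, in which models are rational distributions with finite support.

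\emph{A few standard models replace all others.} Enumerate the models of complexity at most $k$. Cut the list into segments whose lengths are decreasing powers of two. The uniform mixture $R$ of a segment of length $2^j$ has complexity at most $k-j+O(\log k)$, and $R\ge 2^{-j}Q$ for every $Q$ in the segment. So at most $k+1$ models replace all models of complexity $k$, with only a logarithmic loss in complexity and in the two-part code length $\KK(Q)-\log Q(x)$. The same argument applies to any enumerable class that is effectively closed under mixtures, with complexity measured inside the class.

\emph{Short two-part codes select models that fit.} Suppose that $x$ has randomness deficiency $d=-\log P(x)-\KK(x\cnd P)$ in a model $P$. Vereshchagin and Vit\'anyi proved that some model of complexity at most $\KK(P)$ has two-part length at most $\KK(x)+d$, with precision logarithmic in the length of $x$ (see~\cite[Section 3.4]{vs}). It follows that, with the same precision, a model of minimal score also minimizes twice the complexity plus the deficiency. In particular, no model is both simpler and a better fit.

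\emph{Every string has a sufficient statistic,} that is, a model whose two-part length is $\KK(x)+O(1)$. The model concentrated on $x$ is one.

For prefixes of an infinite sequence, a useful analogue of these facts must have error terms that do not grow with the length. We prove that all three analogues are false.

Say that a family $\FF$ \emph{covers $\PP_k$ with slack $D$} if for every $Q\in\PP_k$ and every string $x$ there is $R\in\FF$ with $R(x)\ge 2^{-D}Q(x)$. This asks less than standard statistics provide. In the finite theory, $k+1$ models of complexity $k+O(\log k)$ do it with slack $k$.

\begin{theorem}\label{th:cover}
Let $D$ be a computable function with $D(k)\ge k$. For all sufficiently large $k$ and all integers $t\ge0$, the least size of a family $\FF\subseteq\PP_{k+t}$ that covers $\PP_k$ with slack $D(k)$ is
\[
\Theta\Bigl(1+\frac{2^{k-\KK(k)}}{t+1}\Bigr).
\]
The constants depend only on the function $D$.
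\end{theorem}

The set $\PP_k$ itself has $O(2^{k-\KK(k)})$ elements. So $t$ additional bits of complexity reduce the number of models only by a factor of order $t$. As a consequence, any family that contains a best explanation of every string contains a constant fraction of $\PP_k$ (Corollary~\ref{cor}).

To measure fit on the tree, let $Q^*$ be a shortest description of a program for $Q$, and put
\[
d^*(x\cnd Q)=-\log Q(x)-\KA(x\cnd Q^*).
\]
The model appears in the condition, as in the finite theory. (The deficiency in~\cite{mil} has no condition; it is at most $d^*+O(1)$.)

\begin{theorem}\label{th:fit}
For all sufficiently large $k$ and all integers $s$ with $0\le s\le k/2$ there is a computable measure $P$ with $\KK(P)\le k+O(\log k)$ such that the following holds with $P$-probability at least $1/2$. All prefixes $x$ of the sequence have $d^*(x\cnd P)\le3$, and every best explanation $Q$ of every sufficiently long prefix $x$ satisfies
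\[
\KK(Q)=\tfrac32(k-s)\pm O(\log k),\qquad d^*(x\cnd Q)\ge s-O(\log k).
\]
\end{theorem}

For $s=0$ this shows that the coefficient $3/2$ in~\eqref{eq:mil} cannot be lowered, even for typical data. For $s=k/4$ the best explanation has complexity about $9k/8$ and deficiency at least about $k/4$. The true measure is simpler and fits perfectly, but it is rejected on all long prefixes.

\begin{theorem}\label{th:suff}
For every $k\ge2$ there is a computable measure $P$ with $\KK(P)\le k+O(\log k)$ such that the following holds with $P$-probability at least $1/2$. The sequence is Martin-L\"of random for the uniform measure, all its prefixes $x$ have $d^*(x\cnd P)\le 3$, and all its sufficiently long prefixes $x$ satisfy
\[
\min_R\bigl(\KK(R)-\log R(x)\bigr)\ge \KA(x)+k-O(\log k).
\]
The minimum is over all computable measures.
\end{theorem}

This gap is the largest possible up to $O(\log k)$, since $d^*(x\cnd P)\le3$ implies $\KK(P)-\log P(x)\le\KA(x)+\KK(P)+O(1)$.

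\begin{remark}
These theorems are consistent with the finite theory, whose error terms are unbounded along an infinite sequence. They concern the choice of a model, and give no lower bound on the prediction error. The sequences constructed for Theorems~\ref{th:cover} and~\ref{th:fit} are eventually zero.
\end{remark}

The closest earlier result is due to Shen~\cite{shen}, who answered another question of Milovanov. The simplest total computable function that exceeds everywhere all total computable functions of plain complexity at most $k$ has complexity $2^{k+O(1)}$. If it need only exceed them on large inputs, the answer is $k+O(1)$. The case of Theorem~\ref{th:cover} in which $\FF$ has one member is an analogue for measures of the first statement. For families we prove more: we construct sequences each of which costs one additional bit to explain. The mixtures in our upper bound, with one bit of advice per program, are like those of Hutter and Muchnik~\cite{hm}. Legg~\cite{legg} showed that $k+O(\log k)$ bits suffice, and about $k$ are needed, to predict all sequences of complexity at most $k$ with finitely many mistakes.

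V'yugin~\cite{vy} constructed a randomized algorithm whose output, with high probability, defeats all computable forecasting systems. Theorem~\ref{th:suff} needs, in addition, a computable measure that fits the output and whose complexity matches the gap. Its proof uses the ``fireworks'' method of Rumyantsev and Shen~\cite{rs}. For the prediction error of two-part MDL see~\cite{ph,lmty}.

In Section~\ref{sec:cover} we describe the basic construction and prove Theorem~\ref{th:cover}. In Section~\ref{sec:fit} we use the same construction to prove Theorem~\ref{th:fit}. Section~\ref{sec:suff} contains the proof of Theorem~\ref{th:suff}.

\section{Sequences that must be explained one at a time}\label{sec:cover}

A \emph{description} is a string $r$ on which the optimal prefix decompressor halts. We read its output as a program for a partial function $R_r$ from strings to rational numbers. The \emph{height} of this program (and of $r$) is the supremum of those $m$ for which $R_r$ is defined on all strings of length at most $m$ and satisfies there the conditions for a measure. If there is no such $m$, the height is $-1$. If the height is at least $m$, this can be verified in finite time.

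A program or description of infinite height is called \emph{total}. Thus $\KK(Q)$ is the least length of a total description $r$ with $R_r=Q$. On strings longer than the height we redefine $R_r$ to be zero, so that it is always a semi-measure. We use the same terms for descriptions with a condition.

Recall the following facts~\cite{suv}. The sum of $2^{-|r|}$ over all descriptions is at most $1$, also for each fixed condition. The number of descriptions of length at most $m$ is at most $2^m$, and is in fact $O(2^{m-\KK(m)})$. We also have $\KK(m,\KK(m))=\KK(m)+O(1)$.

Finally, let a random process produce an output that begins with $y$ with probability $\sigma(y)$, and let $\nu$ be a semi-measure. Then
\begin{equation}\label{eq:max}
\Pr[\,\nu(y)\ge c\,\sigma(y)\text{ for some prefix $y$ of the output}\,]\le 1/c,
\end{equation}
as one sees by summing over the minimal such $y$. In particular, for every computable $P$, with $P$-probability at least $7/8$ all prefixes $x$ have $d^*(x\cnd P)\le3$.

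Our basic construction is a game argument, as is the proof in~\cite{shen}. Its \emph{data} are the following.
\begin{itemize}
\item Natural numbers $n$ and $D$. Strings of length $n$ are called \emph{indices}.
\item An algorithm that enumerates finitely many \emph{opponents}. An opponent $r$ comes with a program for a possibly partial measure $R_r$ and with a set of indices $U_r^0$.
\item A computable \emph{rule} that assigns a set of indices to every position. A \emph{position} consists of some of the opponents, with a set $U_r\subseteq U_r^0$ for each of them.
\end{itemize}

\begin{lemma}\label{lem:game}
From the data one can compute a sequence of positions in which every opponent eventually appears and the sets $U_r$ only decrease. Let $(U_r)$ be the final position and let $S$ be the set that the rule assigns to it. There are infinite sequences $\alpha_i$, $i\in S$, such that:

\textup{(a)} $\alpha_i$ begins with $i$ and is computable from $i$ and the data;

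\textup{(b)} $U_r\subseteq S$ for every total opponent $r$;

\textup{(c)} if $r$ is total and $i\in S\cap(U_r^0\setminus U_r)$, then $R_r(y)<2^{-D}$ for all sufficiently long prefixes $y$ of $\alpha_i$.
\end{lemma}

\begin{proof}
For each index $i$ we keep a string $a_i$, initially equal to $i$. At stage $m$ we do the following.
\begin{enumerate}
\item Add each newly enumerated opponent $r$, with $U_r=U_r^0$. Let $S$ be the set assigned to the current position.
\item Append $0$ to $a_i$ for every $i\in S$.
\item For each opponent $r$ present and each $i\in U_r\setminus S$ in turn, try for $m$ steps to verify that the height of $r$ is at least $|a_i|+D+1$. If this succeeds, choose a string $u$ of length $D+1$ with $R_r(a_iu)\le2^{-D-1}$. Replace $a_i$ by $a_iu$ and remove $i$ from $U_r$.
\end{enumerate}
Only finitely many additions and removals are possible. So from some stage on, the position and $S$ are constant. After that, $a_i$ grows at every stage if $i\in S$, and never changes if $i\notin S$. For $i\in S$ let $\alpha_i$ be the limit of $a_i$. Then (a) and (c) hold.

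Suppose that $r$ is total and that $i\in U_r\setminus S$ in the final position. Since $a_i$ no longer changes, the verification in step~3 eventually succeeds and $i$ is removed. This contradiction proves~(b).
\end{proof}

Note that the algorithm for $\alpha_i$ does not need to know the final set $S$.

\begin{proposition}\label{prop:hard}
Let $D$ be a computable function. For all sufficiently large $k$ the set $\PP_k$ contains $\Omega(2^{k-\KK(k)})$ sequences with the following property. For every $t\ge0$, each measure in $\PP_{k+t}$ gives probability at least $2^{-D(k)}$ to only $O(t+1)$ of them.
\end{proposition}

\begin{proof}
Let $n=k-\KK(k)-c$, where the constant $c$ will be chosen below. Put $N=2^n$ and $z=(k,n)$. We apply Lemma~\ref{lem:game} with $D=D(k)$. The opponents are all descriptions with condition $z$ of length at most $n+N$, and each $U_r^0$ is the set of all indices.

In a given position, call $U_r$ \emph{large} if it is nonempty and $|U_r|\ge|r|-n+2$. Choose a uniformly random set of indices. Its expected size is $N/2$. The expected number of large sets contained in it is at most
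\[
\sum_r2^{-(|r|-n+2)}\le N/4.
\]
Delete one element of each large set that it contains. We conclude that some set of at least $N/4$ indices contains no large set. The rule selects the first such set.

We obtain at least $N/4$ different sequences $\alpha_i$. The data are computable from $z$, so
\[
\KK(\alpha_i)\le\KK(z)+n+O(1)\le k-c+O(\log c).
\]
Fix $c$ so that this is at most $k$.

Let a computable measure $R$ give probability at least $2^{-D(k)}$ to $m\ge1$ of these sequences. We claim that
\begin{equation}\label{eq:onebit}
\KK(R\cnd z)\ge n+m-1.
\end{equation}
Let $r$ be a shortest description of $R$ with condition $z$. If $|r|>n+N$, there is nothing to prove. Otherwise $r$ is a total opponent, and $|U_r|\ge m$ by~(c). By~(b) and the choice of the rule, $U_r$ is not large. So $m\le|r|-n+1$, which is~\eqref{eq:onebit}.

Now let $\KK(R)\le k+t$. Since $\KK(k+t)\ge\KK(k)-O(\log(t+2))$, there are at most $2^{n+t+O(\log(t+2))}$ descriptions of length at most $k+t$. They can be enumerated given $z$ and $t$. Hence $\KK(R\cnd z)\le n+t+O(\log(t+2))$, and~\eqref{eq:onebit} gives $m=O(t+1)$.
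\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
\emph{Lower bound.} Let $\FF\subseteq\PP_{k+t}$ cover $\PP_k$ with slack $D(k)$, and let $\alpha$ be one of the sequences of Proposition~\ref{prop:hard}. The family is finite, so one of its members has $R(x)\ge2^{-D(k)}$ for infinitely many prefixes $x$ of $\alpha$. This member gives $\alpha$ probability at least $2^{-D(k)}$. Each member can do so for only $O(t+1)$ sequences. Therefore $|\FF|=\Omega(2^{k-\KK(k)}/(t+1))$, and also $|\FF|\ge1$.

\emph{Upper bound.} If $t$ is below a suitable constant, take $\FF=\PP_k$. Otherwise let $g=\lfloor t/2\rfloor$. Split the descriptions of length at most $k$, in order of enumeration, into groups of size $g$; the last group may be smaller. For each group that contains a total description, put into $\FF$ the uniform mixture of its total members. A group has at most $2^k$ members, so $\FF$ covers $\PP_k$ with slack $k$. It has the required size.

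To specify a mixture we give a shortest description of $k$ (which also determines $\KK(k)$), the number $g$, the ordinal number of the group in $k-\KK(k)+O(1)$ bits, and $g$ bits that mark the total members. This takes $k+g+O(\log g)\le k+t$ bits.
\end{proof}

\begin{remark}
Some restriction on the slack is necessary, as Legg's argument~\cite{legg} shows. Let $\tau$ be the number of total descriptions of length at most $k$. To define the conditional distribution of the $m$th bit, wait until $\tau$ descriptions of length at most $k$ are seen to have height at least $m$. Use the conditional distribution of their mixture with weight $1-2^{-m}$ and a fair coin with weight $2^{-m}$ (only the coin, if the former is undefined). For large $m$ exactly the total descriptions are used, and $\prod_m(1-2^{-m})>0$. So this one measure, of complexity $k+O(\log k)$, covers $\PP_k$ with some finite slack.
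\end{remark}

In the finite theory, the standard models for the bound $k$ have complexity $O(\log k)$ relative to the halting problem. On the tree, no oracle makes all best explanations simple. Let $\KK^X(Q)$ be the least prefix complexity, relative to an oracle $X$, of an ordinary program for $Q$.

\begin{corollary}\label{cor}
\textup{(a)} Fix an integer $t\ge0$. Suppose that a set $\FF$ of computable measures contains, for every string, a measure whose score is within $t$ of the minimum. Then $|\FF\cap\PP_k|=\Omega(|\PP_k|)$.

\textup{(b)} For every oracle $X$ and all sufficiently large $k$ there is a string all of whose best explanations $Q$ satisfy $\KK(Q)\le k$ and $\KK^X(Q)\ge k-\KK(k)-O(1)$.
\end{corollary}

\begin{proof}
(a) Use Proposition~\ref{prop:hard} for the function $D(j)=3j+t$, with $k-t$ in place of $k$. Each of its sequences, viewed as a measure, has score at most $3(k-t)$ on its own prefixes. So for each such prefix $x$ some $R\in\FF$ has $\KK(R)\le k$ and $R(x)\ge2^{-D(k-t)}$. As in the lower bound above, $|\FF\cap\PP_k|=\Omega(2^{k-\KK(k)})$.

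(b) Use Proposition~\ref{prop:hard} with $D(k)=3k$. Fewer than $2^{k-\KK(k)-c}$ measures in $\PP_k$ have $\KK^X(R)<k-\KK(k)-c$. If the constant $c$ is large, one of the sequences gets probability less than $2^{-3k}$ from each of these measures. The same is then true of some prefix $x$ of this sequence. But a best explanation $Q$ of $x$ has $\KK(Q)\le k$ and $Q(x)\ge2^{-3k}$.
\end{proof}

\section{On the fit of the best explanation}\label{sec:fit}

In this section we prove Theorem~\ref{th:fit}. The idea is to make the rule choose $S$ from a short list. Then the mixture of all the $\alpha_i$ is simple, although its two-part length is poor. A measure with a good score will have to single out $i$ almost exactly. We put a non-stochastic string $v$ in front of $\alpha_i$ (compare~\cite[Section 2.4]{vs}). The true measure contains $v$, while the best explanation finds $v$ too expensive to include.

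\begin{lemma}\label{lem:list}
Let $n,w\ge1$ and $J=3nw2^w$. There are sets $S_1,\dots,S_J\subseteq\{0,1\}^n$, each of size $2^{n-1}$, such that every set of at least $w$ indices is contained in $S_j$ for at most $2^{1-w}J$ values of $j$.
\end{lemma}

\begin{proof}
Choose the $S_j$ independently and uniformly among the sets of size $2^{n-1}$. A fixed set of $w$ indices lies in $S_j$ with probability at most $2^{-w}$. By the Chernoff bound, it lies in more than $6nw=2^{1-w}J$ of the sets with probability at most $e^{-nw}$. There are at most $2^{nw}$ sets of $w$ indices, so some choice works for all of them.
\end{proof}

Such a list can be found from $n$ and $w$ by exhaustive search.

\begin{proof}[Proof of Theorem~\ref{th:fit}]
Let $\gamma\le k$ be a natural number, to be fixed in Part~3. Put
\[
n=\lceil\tfrac32(k-s)\rceil,\quad N=2^n,\quad L=\lceil s/2\rceil+s,\quad \ell=\lceil s/2\rceil+\gamma,
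\]
\[
h=\lceil(2n+L)/3\rceil+\gamma,\quad w=h+6,\quad T=n+3h.
\]
Then
\begin{equation}\label{eq:par}
3n+L+3\gamma\le\min(T,\ 3n+3\ell),\qquad h+\ell=k+2\gamma+O(1).
\end{equation}
Together these parameters have complexity $O(\log k)$, with a constant that does not depend on $\gamma$.

\medskip
{\bf Part 1: the sequences $\alpha_i$.}
For a description $r$ let
\[
\bar R_r(y)=\sum_{|u|=L}R_r(uy).
\]
This is the distribution of what follows the first $L$ bits. We apply Lemma~\ref{lem:game} with $D=T$. The opponents are the descriptions $r$ of length at most $T/3$ and height at least $L+n$. The opponent $r$ comes with a program for $\bar R_r$ and with the set
\[
U_r^0=\{i\in\{0,1\}^n:\ 3|r|-\log\bar R_r(i)\le T\}.
\]
Every $i\in U_r^0$ has $\bar R_r(i)\ge2^{3(|r|-h)}/N$. Hence
\[
|U_r^0|\le N\min(1,2^{3(h-|r|)})\le N2^{h-|r|},\qquad\text{so}\qquad\sum_r|U_r^0|\le N2^h.
\]

Call $U_r$ \emph{wide} if $|U_r|\ge w$, and \emph{narrow} otherwise. Take the list of Lemma~\ref{lem:list}. In any position, the total size of the wide sets contained in $S_j$, averaged over $j$, is at most $2^{1-w}N2^h=N/32$. The rule selects the first $S_j$ for which this total is at most $N/32$. From now on $U_r$ and $S$ denote the final sets. In particular, $S$ is on the list and $|S|=N/2$.

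\medskip
{\bf Part 2: the string $v$ and the measure $P$.}
Let $\LL$ be the set of descriptions of length at most $n+\ell$ and height at least $L+n$. It is enumerable and has at most $2^{n+\ell}$ elements. Put $b=\lfloor N/(32w)\rfloor$, which is positive for large $k$. Let $\LL'$ consist of the first $b\lfloor|\LL|/b\rfloor$ elements of $\LL$ in order of enumeration. Then $|\LL\setminus\LL'|<b$. The set $\LL'$ is determined by the parameters and the integer $\lfloor|\LL|/b\rfloor\le64w2^\ell$.

For strings $y$ of length $L+n$ put
\[
\xi(y)=\sum_{r\in\LL'}2^{-|r|}R_r(y).
\]
These numbers sum to at most $1$. Let $v$ be the first string of length $L$ with $\sum_i\xi(vi)\le2^{-L}$. Then $\KK(v)\le\ell+O(\log k)$.

Let $P$ be the distribution of $v\alpha_i$ for a uniformly random $i\in S$. To compute it we need the parameters, the string $v$ and the number of $S$ on the list. By~\eqref{eq:par},
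\begin{equation}\label{eq:KP}
\KK(P)\le\ell+\log J+O(\log k)\le k+2\gamma+O(\log k).
\end{equation}

Call an index $i$ \emph{exceptional} if one of the following holds:
\begin{enumerate}
\item $i$ belongs to a wide set $U_r\subseteq S$;
\item $i$ belongs to a narrow set $U_r$ with $|r|\le n-\log w-5$;
\item $i$ belongs to a narrow set $U_r$ with $r\in\LL\setminus\LL'$;
\item $\xi(vi)>2^{5-L-n}$.
\end{enumerate}
Each case covers at most $N/32$ indices. For the first case this is the rule. In the second and third there are at most $N/(32w)$ descriptions, each with fewer than $w$ indices. For the fourth it follows from the choice of $v$.

So at most a quarter of $S$ is exceptional. By~\eqref{eq:max}, with $P$-probability at least $5/8$ the index is not exceptional and all prefixes $x$ have $d^*(x\cnd P)\le3$.

\medskip
{\bf Part 3: the best explanations.}
Fix an index $i\in S$ that is not exceptional. Let $x=vy$, where $y$ is a prefix of $\alpha_i$ of length at least $n$. Assume that $y$ is long enough for Lemma~\ref{lem:game}(c) to apply to all the finitely many total opponents.

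Consider the measure that tosses $L$ fair coins and then outputs $\alpha_i$. It gives $x$ probability $2^{-L}$. Its complexity is at most $n+c_0\log k$, where $c_0$ does not depend on $\gamma$. Now fix $\gamma=\lceil c_0\log k\rceil$. Then~\eqref{eq:KP} gives the required bound on $\KK(P)$.

Let $Q$ be a best explanation of $x$, and let $r=Q^*$. Comparing $Q$ with the measure just described, we get
\begin{equation}\label{eq:score}
3|r|-\log Q(x)\le3n+L+3\gamma.
\end{equation}
By~\eqref{eq:par}, $r$ is a total opponent and belongs to $\LL$. Moreover, $Q(x)\le\bar R_r(y)\le\bar R_r(i)$. So $i\in U_r^0$ and $\bar R_r(y)\ge2^{-T}$. Parts (c) and (b) of Lemma~\ref{lem:game} now give $i\in U_r\subseteq S$.

Since $i$ is not exceptional, $U_r$ is narrow, $|r|>n-\log w-5$, and $r\in\LL'$. Therefore $2^{-|r|}Q(x)\le\xi(vi)\le2^{5-L-n}$, that is,
\begin{equation}\label{eq:two}
|r|-\log Q(x)\ge n+L-5.
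\end{equation}
Subtracting~\eqref{eq:two} from~\eqref{eq:score}, we get $|r|\le n+O(\log k)$. Thus $\KK(Q)=n\pm O(\log k)$, as claimed. Using~\eqref{eq:two} again, we get
\[
-\log Q(x)\ge L-O(\log k).
\]

It remains to bound $\KA(x\cnd r)$. Given $r$ and the parameters, run the construction until the current set $U_r$ is narrow. This set contains $i$, so another $O(\log k)$ bits specify $i$, and hence $\alpha_i$. Adding a description of $v$, we specify the whole sequence $v\alpha_i$. Hence $\KA(x\cnd r)\le\ell+O(\log k)$, and
\[
d^*(x\cnd Q)\ge L-\ell-O(\log k)=s-O(\log k).\qedhere
\]
\end{proof}

\section{Random sequences without sufficient statistics}\label{sec:suff}

The sequences of the previous section are computable, and a measure that wastes bits on them can be replaced by a more complex one that knows the index. To prove Theorem~\ref{th:suff} we must defeat measures of every complexity. We construct a simple randomized process that does so but may hang. Then we use $k+O(\log k)$ bits of advice to remove the hanging.

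\begin{proof}[Proof of Theorem~\ref{th:suff}]
{\bf Part 1: the process.}
Put $\ell=k+3$. Cut the positions of the sequence into consecutive blocks of length $2\ell$, numbered $1,2,\dots$\,. Computably assign to each block a binary string, its \emph{owner}, so that every string owns infinitely many blocks.

We define \emph{open} blocks by induction. Let $r$ be the owner of block $b$. Let $e(b)$ be the last position of the previous open block of $r$, or $0$ if there is none. Block $b$ is open if $b$ steps suffice to verify that $r$ is a description of height at least $e(b)$. This property is decidable. A total description has infinitely many open blocks. For every description $r$, at most one open block of $r$ ends beyond the height of $r$.

The process outputs bits block by block. Each bit is either a fresh fair coin toss or is determined by the previous bits. So the probability $\sigma(y)$ that the output begins with $y$ is either zero or $2^{-j}$, where $j$ is the number of tossed bits in $y$. The process knows this number for each prefix of its output. Call such a prefix $y$ \emph{dangerous} for a description $r$ if
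\[
2^{-|r|}R_r(y)\ge2^{-k}\sigma(y).
\]

In block $b$ with owner $r$, the first $\ell$ bits are tossed. The process then \emph{attacks} $r$ if all of the following hold:
\begin{enumerate}
\item the block is open, and $r$ has not been attacked before;
\item some prefix of the output of length at most $e(b)$ is dangerous for $r$;
\item the $\ell$ bits just tossed are all zero.
\end{enumerate}
For an open block the second condition can be checked, because the values of $R_r$ that it needs are defined.

If there is no attack, the other $\ell$ bits are tossed too. In an attack, the process waits until it verifies that the height of $r$ reaches the end of the block. If $x$ is the current output, it then appends the first string $u$ of length $\ell$ with $R_r(xu)\le2^{-\ell}R_r(x)$. This \emph{completes} the attack. If the verification never ends, the process hangs.

The semi-measure $\sigma$ is lower semi-computable given $k$. Hence
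\begin{equation}\label{eq:sigma}
\KA(x)\le-\log\sigma(x)+O(\log k).
\end{equation}

\medskip
{\bf Part 2: probability estimates.}
By~\eqref{eq:max}, the output has a prefix dangerous for $r$ with probability at most $2^{k-|r|}$. Each description is attacked at most once, so the expected number of attacks is at most $2^k$.

\emph{Hanging.} An attack on $r$ can hang only in the one open block of $r$ that ends beyond its height. This block does not depend on the coin tosses. The second condition for an attack is decided before the block starts, and the third then holds with probability $2^{-\ell}$. So the process hangs with probability at most
\[
\sum_r2^{k-|r|-\ell}\le1/8.
\]

\emph{Recovery.} Say that a total description $r$ \emph{recovers} if an attack on it is completed and some prefix ending at or after the end of that attack is dangerous for $r$. The strings at which an attack on $r$ starts form a prefix-free set. So the strings at which such an attack is completed have total $R_r$-measure at most $2^{-\ell}$. The same holds for their minimal dangerous extensions, which therefore have total $\sigma$-measure at most $2^{k-|r|-\ell}$. Summing over $r$, we see that some total description recovers with probability at most $1/8$.

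\emph{No escape.} Suppose that the process does not hang and that some prefix is dangerous for a total description $r$. The second condition then holds in all sufficiently late open blocks of $r$. Almost surely one of these blocks begins with $\ell$ zeros. So, outside an event of probability zero, every such $r$ is attacked.

\medskip
{\bf Part 3: the measure $P$.}
Let $W$ be the set of all possible outputs at moments when an attack is completed. Given $k$, we can enumerate $W$ together with the values of $\sigma$ on it. The sum of these values is the expected number of completed attacks, so it is at most $2^k$.

Let $m$ be the largest integer such that the sum over some finite subset of $W$ is at least $m/8$. Then $m\le2^{k+3}$. Enumerate $W$ until the sum reaches $m/8$, and let $W_0$ be the finite set obtained. The sum over $W\setminus W_0$ is at most $1/8$. So the probability that some attack is completed outside $W_0$ is at most $1/8$.

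A second process tosses a fair coin for every bit, with one exception. If its output is $x$ and $xu\in W_0$ for some $u$ of length $\ell$, it appends $u$. (There is at most one such $u$.) Let $P$ be its distribution. This is a computable measure, and
\[
\KK(P)\le\KK(k,m)+O(1)\le k+O(\log k).
\]
Beyond a fixed position all its bits are fair tosses. So $P$-almost every sequence is Martin-L\"of random for the uniform measure.

Run both processes on the same sequence of tosses. Outside four events, each of probability at most $1/8$, all of the following hold: the first process does not hang; all its attacks are completed in $W_0$; no total description recovers; and all prefixes $x$ of the second output have $d^*(x\cnd P)\le3$. In this case the two outputs coincide, by induction on blocks.

Let $x$ be a prefix of this output that is longer than all strings in $W_0$, and let $r$ be a total description. If some prefix is dangerous for $r$, then almost surely $r$ is attacked. That attack ends within $x$, and $r$ does not recover. So in either case $x$ is not dangerous for $r$. Taking $r=R^*$ and using~\eqref{eq:sigma}, we get, for all computable measures $R$ at once,
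\[
\KK(R)-\log R(x)>k-\log\sigma(x)\ge\KA(x)+k-O(\log k).\qedhere
\]
\end{proof}

\section{Open questions}

From $\KA(x)\le\KK(Q)+\KA(x\cnd Q^*)+O(1)$ it follows that every best explanation $Q$ of $x$ satisfies
\[
2\KK(Q)+d^*(x\cnd Q)\le3\KK(P)+d^*(x\cnd P)+O(1)
\]
for every computable measure $P$. Theorem~\ref{th:fit} attains this bound up to $O(\log k)$ when $s=0$, but not for larger $s$. Which pairs of complexity and deficiency can the best explanation have on typical data?

Our constructions use measures that treat different positions of the sequence in different ways. Does any of the three theorems remain true when both the source and the models are required to be stationary?

\end{document}
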